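# Mini-Batch Conformal Training Is Minimax Optimal: The Prediction Set Size at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training fits a classifier so that its conformal prediction sets are small. The usual method computes the score quantile on a mini-batch of size $s$, which biases the loss. Shi et al. (2025) remove this bias through a bilevel problem that uses all $n$ training samples. We determine what the batch size does to the trained classifier. For every regular problem with $d$ parameters, and every batch size from order $\log^2(n/d)$ to $n$, the expected excess set size equals
$$\|b_s\|^2+\min\{d\sqrt s/n,\ (d/n)^{2/3}\}$$
up to constants. Here $b_s$ is an explicit bias vector, of norm $O(1/s)$ at low temperature. The exact bilevel solution is therefore polynomially worse than mini-batch training with $s\asymp(n/d)^{2/5}$, whose excess is $O((d/n)^{4/5})$. No procedure with valid coverage improves on this rate in the worst case. For smoothness of any integer order $\beta\ge2$, a combination of batch order statistics attains the minimax rate $(d/n)^{2\beta/(2\beta+1)}$.

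## 1. Introduction

A classifier used for high-stakes decisions should report which labels it cannot rule out. Conformal prediction (CP) turns any classifier into a prediction set that contains the true label with probability $1-\alpha$ (Vovk et al., 2005). Since coverage is automatic, the quality of the output is measured by its size.

Conformal training puts this size into the training loss. ConfTr (Stutz et al., 2022) does so by simulating calibration on each mini-batch. Shi et al. (2025) bound the resulting error in the loss between $\Omega(1/s)$ and $\tilde O(1/\sqrt s)$. They propose Direct Prediction Set Minimization (DPSM), a bilevel problem whose lower level returns the quantile of all $n$ training scores and whose loss has error $\tilde O(1/\sqrt n)$. This suggests that batch quantiles are a handicap whenever $s\ll\sqrt n$. These bounds, however, concern the value of the loss at one fixed classifier, and not the quality of its minimizer. We therefore ask: *how small are the prediction sets of the trained classifier at each batch size, and can any training method do better?*

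We answer both parts for regular parametric problems, and the answer reverses the comparison. The exact empirical quantile is a rough function of the parameters, and its minimizer overfits this roughness. Averaging over random batches smooths it, as a kernel of bandwidth $s^{-1/2}$ in the coverage level would. The bias of order $1/s$ reaches the trained classifier only through its square.

**Contributions.**

- We prove matching upper and lower bounds on the excess set size for each regular problem and each batch size, with no logarithmic gap (Theorem 4.1). ConfTr and the DPSM problem are both special cases.
- We determine the minimax rate of conformal training and show that mini-batch losses attain it (Theorems 4.5 and 4.6). The lower bound covers every procedure with marginal coverage.
- We show that, in fixed dimension, a stochastic gradient method reaches this rate in polynomially many steps from a fixed neighborhood of the optimum (Theorem 4.7).

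## 2. Related Work

**Conformal training** was developed by Bellotti (2021), Stutz et al. (2022) and Einbinder et al. (2022). Noorani et al. (2024) study the variance of a single batch gradient. Braun et al. (2026) average the volume over a shrinking window of levels and prove convergence of the population objective.

**Efficiency of CP.** For direct minimization over a model class, Bai et al. (2022) and Le Bars & Humbert (2025) obtain guarantees from uniform convergence, at order $\sqrt{\text{capacity}/n}$. Yao et al. (2025) analyze conformalized quantile regression, and Ohn (2026) gives a minimax theory for highest-density sets. We know of no earlier result that gives the optimal batch size or the minimax rate of conformal training.

**Cube-root estimation and smoothing.** Minimizers of step-like empirical criteria typically converge at rate $n^{-1/3}$ (Kim & Pollard, 1990). The idea that kernel smoothing improves this rate is due to Horowitz (1992, 1993), who established the optimal rates for the maximum score problem; Feng et al. (2022) treat high dimensions. Our exponents are the analogues of theirs. Here the threshold is itself an empirical quantile, and the kernel is produced by the batch sampling. Averages of subsample quantiles go back to Kaigh & Lachenbruch (1982), and Bühlmann & Yu (2002) explain subsampling as smoothing. Clémençon et al. (2021) linearize rank processes with a fixed smooth weight. We follow their Taylor and projection scheme for weights that concentrate at a point.

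## 3. Background and Motivation

**Notations.** Let $Z=(X,Y)\sim P$, where $Y$ takes $K$ values. The training sample $Z_1,\dots,Z_n$ is i.i.d., with empirical measure $P_n$. Put $p=1-\alpha$. The non-conformity score $S_\theta(x,y)$ is continuously differentiable in $\theta$, which ranges over a compact convex set $\Theta\subset\mathbb R^d$. Define
$$F_\theta(t)=\mathbb P\{S_\theta(X,Y)\le t\},\qquad H_\theta(t)=\mathbb E\,\#\{y:S_\theta(X,y)\le t\},$$
and $Q_\theta(u)=\inf\{t:F_\theta(t)\ge u\}$. Hats denote the same quantities under $P_n$.

**Conformal prediction.** The set $\mathcal C_{\theta,u}(x)=\{y:S_\theta(x,y)\le Q_\theta(u)\}$ has expected size $H_\theta(Q_\theta(u))$. Split CP replaces $Q_\theta(p)$ by the $\lceil p(m+1)\rceil$-th smallest of $m$ held-out scores. The target of conformal training is
$$J(\theta)=\mathbb E\,\ell_\theta(Z)+H_\theta(Q_\theta(p)).$$
The term $\ell_\theta$ is an optional weighted classification loss, continuous in $\theta$. When $\ell=0$, $J$ is the expected set size.

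**Conformal training.** For a temperature $\tau\in[0,1]$, the empirical soft size is
$$\hat G_\theta(t)=\frac1n\sum_{i=1}^n\sum_y\operatorname{sigmoid}\Big(\frac{t-S_\theta(X_i,y)}{\tau}\Big)=\mathbb E_\xi\,\hat H_\theta(t-\tau\xi),$$
where $\xi$ is standard logistic. The last expression also covers $\tau=0$. Let $G_\theta=\mathbb E\hat G_\theta$. Draw a batch $\mathcal B$ of $s$ training points without replacement, and let $\hat q_{\theta,\mathcal B}$ be its $k$-th smallest true-label score. The training objective is
$$\hat J_s(\theta)=P_n\ell_\theta+\mathbb E_{\mathcal B}\,\hat G_\theta(\hat q_{\theta,\mathcal B}).\tag{1}$$
Unless stated otherwise, $k$ is any integer with $|k-ps|\le2$. This family contains both objectives compared by Shi et al. (2025).

- The choice $k=\lceil p(s+1)\rceil$ gives their mini-batch (ConfTr) objective.
- The choice $s=n$, $k=\lceil pn\rceil$ gives their DPSM problem, because this order statistic is the smallest minimizer of the empirical pinball loss.

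We write $\hat\theta_s$ for any measurable point that minimizes (1) to within $1/n$.

**Assumptions.** Fix an integer $\beta\ge2$ and a constant $L>2/\min(p,\alpha)$. Let $\mathcal W=[p-1/L,\,p+1/L]$.

**Assumption 3.1** (Smoothness). The maps $(\theta,t)\mapsto F_\theta(t),\,H_\theta(t)$ and $\theta\mapsto\mathbb E\ell_\theta$ have continuous derivatives of orders $1,\dots,\beta+1$, with operator norms at most $L$. Also, $\partial_tF_\theta(t)\ge1/L$ whenever $F_\theta(t)\in\mathcal W$.

**Assumption 3.2** (Capacity and moments). The classes $\{z:S_\theta(z)\le t\}$ and $\{(z,z'):S_\theta(z)-S_\theta(z')\le t\}$, indexed by $(\theta,t)$, have VC dimension at most $Ld$. For all $\theta\ne\theta'$, unit vectors $v$ and Borel sets $A\subset\mathbb R$,
$$\mathbb E\sum_y\langle\nabla S_\theta(X,y),v\rangle^2\,1\{S_\theta(X,y)\in A\}\le L|A|,\qquad \mathbb E\exp\frac{|\ell_\theta-\ell_{\theta'}|}{L\|\theta-\theta'\|}\le2 .$$

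**Assumption 3.3** (Curvature). There is a point $\theta^*$ with $J(\theta)-J(\theta^*)\ge\|\theta-\theta^*\|^2/L$ on $\Theta$. The set $\Theta$ lies between the balls of radii $1/L$ and $L$ around $\theta^*$.

For two parameters $\theta,\theta'$, let $I(x,y)$ be the set of levels $u\in\mathcal W$ at which exactly one of $\mathcal C_{\theta,u}(x)$ and $\mathcal C_{\theta',u}(x)$ contains $y$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$.

**Assumption 3.4** (Non-degeneracy). For all $\theta,\theta'$ within $1/L$ of $\theta^*$ and all $u\in\mathcal W$,
$$\mathbb P\{u\in I(X,Y),\ I(X,Y')=\emptyset\}\ge\|\theta-\theta'\|/L .$$

**Remark 3.5.** We call a problem *regular* if all four assumptions hold. The model may be misspecified and $J$ may be nonconvex. Assumption 3.4 says that moving the parameter pushes some labels across the threshold while leaving a competing label unaffected. It is used only for lower bounds. Appendix C.2 verifies all four assumptions for logistic classifiers on Gaussian features, with $L$ independent of $d$.

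Throughout, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $(\alpha,K,\beta,L)$.

## 4. The Prediction Set Size of Conformal Training

### 4.1. A Two-Sided Bound for Every Batch Size

Let $U_s$ be the $k$-th smallest element of a uniformly random $s$-subset of $\{1/n,\dots,n/n\}$. Given the data, $\hat q_{\theta,\mathcal B}$ has the law of $\hat Q_\theta(U_s)$. Define
$$J(\theta,u,z)=\mathbb E\ell_\theta+H_\theta(Q_\theta(u)-z),\qquad b_s=\mathbb E\big[\nabla_\theta J(\theta^*,U_s,\tau\xi)\,1\{U_s\in\mathcal W\}\big].$$

**Theorem 4.1** (Batch size law). There are $C_0,\tau_0>0$, depending only on $(\alpha,K,\beta,L)$, with the following property. For every regular problem, if $n\ge C_0d$, $C_0\log^2(n/d)\le s\le n$ and $\tau\le\tau_0$, then
$$\mathbb E J(\hat\theta_s)-J(\theta^*)\ \asymp\ \|b_s\|^2+r_s^2,\qquad r_s^2:=\min\Big\{\frac{d\sqrt s}{n},\ \Big(\frac dn\Big)^{2/3}\Big\}.$$
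The upper bound does not need Assumption 3.4. Moreover, for every $\tau\in[0,1]$, we have $J(\hat\theta_s)-J(\theta^*)\ge c\,r_s^2$ with probability at least $c$.

Call the problem *well specified* if $\theta^*$ minimizes $J(\cdot,u,0)$ for every $u\in\mathcal W$. By the Neyman–Pearson lemma, this holds when the model contains the true class probabilities, the score is one minus the predicted probability, and $\ell$ is zero or a multiple of the cross-entropy.

**Proposition 4.2** (Size of the bias). We have $\|b_s\|\le C(1/s+\tau^2)$. If the problem is well specified, then $\|b_s\|\le C\tau^2$.

**Corollary 4.3** (Mini-batch versus bilevel training). Consider any regular problem with $n/d$ sufficiently large.

1. At every temperature in $[0,1]$, the solution of the DPSM problem has expected excess at least $c(d/n)^{2/3}$.
2. With $\tau\le(d/n)^{1/4}$ and $s=\lceil(n/d)^{2/5}\rceil$, the minimizer of the ConfTr objective has expected excess at most $C(d/n)^{4/5}$. Its excess is of smaller order than that of DPSM whenever $(n/d)^{1/3}\ll s\ll(n/d)^{2/3}$.
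3. If the problem is well specified and $\tau\le(d/n)^{1/4}$, then $s=\lceil C_0\log^2(n/d)\rceil$ gives expected excess $O((d/n)\log(n/d))$.

**Remark 4.4.** The batch size $(n/d)^{2/5}$ lies inside the range $s\ll\sqrt n$, where the value of the mini-batch loss is less accurate than that of the bilevel loss. There is no contradiction. An error that is constant in $\theta$ does not move the minimizer. What matters is the gradient of the bias and the local oscillation of the noise.

### 4.2. The Minimax Rate

Higher smoothness can be exploited by Richardson extrapolation inside one batch. For $i=0,\dots,\beta-1$, let $\hat J_{s,i}$ and $U_{s,i}$ correspond to the rank $k_i=\lceil ps\rceil+i\lceil\sqrt s\rceil$. Define
$$\hat J^{\rm ex}=\sum_i a_i\hat J_{s,i},\qquad\text{where}\quad\sum_i a_i\,\mathbb E(U_{s,i}-p)^j=1\{j=0\}\quad(0\le j<\beta).\tag{2}$$
The weights $a_i$ depend only on $(n,s,\alpha,\beta)$.

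**Theorem 4.5** (Upper bound). Suppose Assumptions 3.1–3.3 hold and $n\ge Cd$. Let $s=\lceil(n/d)^{2/(2\beta+1)}\rceil$ and $\tau\le(d/n)^{1/4}$. Then the weights in (2) exist, and any $\hat\theta$ minimizing $\hat J^{\rm ex}$ to within $1/n$ satisfies
$$\mathbb EJ(\hat\theta)-J(\theta^*)\le C(d/n)^{2\beta/(2\beta+1)}.$$
For $\beta=2$, the plain objective (1) has the same guarantee. Calibrating $\hat\theta$ by split CP on $m\ge1/\alpha$ held-out samples gives coverage at least $1-\alpha$ and changes the expected size by $O(1/m)$.

**Theorem 4.6** (Lower bound for all procedures). Fix $\alpha$, $\beta$ and $L\ge L_0(\alpha,\beta)$. For all $d\ge1$ and $n\ge Cd$, there is a finite family of regular problems, sharing one binary logistic model and having $\ell=0$, with the following property. Let $\hat{\mathcal C}$ be any set predictor computed from $n$ samples that satisfies $\mathbb P\{Y\in\hat{\mathcal C}(X)\}\ge1-\alpha$ on each problem, with the probability also taken over the samples. Then on some problem of the family,
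$$\mathbb E|\hat{\mathcal C}(X)|-J(\theta^*)\ge c\,(d/n)^{2\beta/(2\beta+1)}.$$
The same bound holds for $\mathbb EJ(\hat\theta)-J(\theta^*)$, for every estimator $\hat\theta$.

The predictor $\hat{\mathcal C}$ may be randomized and need not belong to the model.

### 4.3. Stochastic Optimization

The statistical rate can also be reached by a first-order method.

**Algorithm 1** (Perturbed mini-batch training). Take $s$ as in Theorem 4.5, $\tau=(d/n)^{1/4}$, a convex set $\Theta_0$ and $\theta_1\in\Theta_0$. For $t=1,\dots,n^3$:

1. Draw independent batches $\mathcal B,\mathcal B'$ from the training set, and a point $\zeta$ uniformly from the unit ball.
2. Form the loss (2) with quantiles taken from $\mathcal B$ and averages taken over $\mathcal B'$. Let $g_t$ be its gradient at $\theta_t+r_s\zeta$, differentiating through the quantiles.
3. Let $\theta_{t+1}$ be the projection of $\theta_t-(2L/t)g_t$ onto $\Theta_0$.

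**Theorem 4.7** (Stochastic gradients attain the rate). Fix a problem satisfying Assumptions 3.1–3.3. Suppose that $\ell_\theta$ is continuously differentiable in $\theta$, and that $\sup_\theta(\|\nabla\ell_\theta(Z)\|+\max_y\|\nabla S_\theta(X,y)\|)$ is square integrable. Let $\Theta_0\ni\theta^*$ be a compact convex subset of the interior of $\Theta$ on which $\langle\nabla J(\theta),\theta-\theta^*\rangle\ge\|\theta-\theta^*\|^2/L$. Then, as $n\to\infty$, the last iterate of Algorithm 1 has excess $O_P(n^{-2\beta/(2\beta+1)})$.

A ball of constant radius around $\theta^*$ always qualifies as $\Theta_0$, because $\nabla^2J(\theta^*)\succeq(2/L)\mathrm{Id}$ and the third derivatives of $J$ are bounded.

## 5. Conclusion

In regular problems, the batch size of conformal training acts as a smoothing parameter. A moderate batch is minimax optimal, while the exact bilevel solution loses a polynomial factor.

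The theory requires $n\gg d$ and a unique minimizer, so it does not describe interpolating networks, and we report no experiments. Our lower bound concerns solutions of the DPSM problem. It does not concern the iteration that Shi et al. run in practice, which does not differentiate through the quantile.

## References

- Bai, Mei, Wang, Zhou, Xiong (2022). Efficient and differentiable conformal prediction with general function classes. ICLR.
- Bellotti (2021). Optimized conformal classification using gradient descent approximation. arXiv.
- Braun, Jordan, Bach (2026). Super-level-set regression. arXiv:2605.06210.
- Bühlmann, Yu (2002). Analyzing bagging. Ann. Statist.
- Chatterjee (2014). A new perspective on least squares under convex constraint. Ann. Statist.
- Chernozhukov, Chetverikov, Kato (2014). Gaussian approximation of suprema of empirical processes. Ann. Statist.
- Chu, Raginsky (2025). Talagrand meets Talagrand. arXiv.
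- Clémençon, Limnios, Vayatis (2021). Concentration inequalities for two-sample rank processes with application to bipartite ranking. arXiv:2104.02943.
- de la Peña, Giné (1999). *Decoupling.* Springer.
- Einbinder, Romano, Sesia, Zhou (2022). Training uncertainty-aware classifiers with conformalized deep learning. NeurIPS.
- Feng, Ning, Zhao (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. Ann. Statist.
- Horowitz (1992). A smoothed maximum score estimator for the binary response model. Econometrica.
- Horowitz (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. Econometric Theory.
- Kaigh, Lachenbruch (1982). A generalized quantile estimator. Comm. Statist.
- Kim, Pollard (1990). Cube root asymptotics. Ann. Statist.
- Le Bars, Humbert (2025). On volume minimization in conformal regression. arXiv:2502.09985.
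- Nolan, Pollard (1987). U-processes: rates of convergence. Ann. Statist.
- Noorani, Romero, Dal Fabbro, Hassani, Pappas (2024). Conformal risk minimization with variance reduction. arXiv:2411.01696.
- Ohn (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
- Shi, Shahrokhi, Jia, Chen, Doppa, Yan (2025). Direct prediction set minimization via bilevel conformal classifier training. ICML; arXiv:2506.06599.
- Stutz, Dvijotham, Cemgil, Doucet (2022). Learning optimal conformal classifiers. ICLR.
- Vovk, Gammerman, Shafer (2005). *Algorithmic Learning in a Random World.* Springer.
- Yao, He, Gastpar (2025). Non-asymptotic analysis of efficiency in conformalized regression. arXiv:2510.07093.

## A. Additional Background Details

**Conventions.** Put $\varepsilon=d/n$, $h=s^{-1/2}$, $\rho=s^{-1/4}$ and $B(r)=\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}$. We assume $\varepsilon\le1/C_0$ and $s\ge C_0\log^2(1/\varepsilon)$. In Appendices A and B, the constants $c,C$ do not depend on $C_0$, and $o(1)$ tends to zero as $C_0\to\infty$, uniformly in $n,d,s,\tau$ and the problem. In particular, $\varepsilon\log(1/\varepsilon)=o(r_s^2)$. Suprema are taken to be measurable.

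**Standard inequalities.** We use three published bounds.

**(T1)** If a class of sets has VC dimension at most $V$ and each member has probability at most $x\le1$, then for $q\ge1$,
$$\big\|\sup_A|(P_n-P)A|\big\|_q\le C_q\Big(\sqrt{xV\log(e/x)/n}+V\log(e/x)/n\Big).$$
See Chernozhukov et al. (2014, Corollary 5.1); higher moments follow from Talagrand's concentration inequality.

**(T2)** (Bernstein.) If $\mathbb E|f_j|^i\le i!\,\sigma^2b^{i-2}$ for all $i\ge2$ and $j\le M$, then
$$\big\|\max_j|(P_n-P)f_j|\big\|_4\le C\big(\sigma\sqrt{\log(2M)/n}+b\log(2M)/n\big).$$

**(T3)** Let $g(z,z')$ range over the indicators of a class of VC dimension at most $V$. Put $g^\circ(z,z')=\iint g\,d(\delta_z-P)\,d(\delta_{z'}-P)$. Then
$$\mathbb E\sup_g\Big|\sum_{i\ne j}g^\circ(Z_i,Z_j)\Big|\le CnV\,\mathbb E[\hat\sigma\log(e/\hat\sigma)],\qquad\hat\sigma^2=\sup_g\frac1{n^2}\sum_{i,j}g(Z_i,Z_j'),$$
where $(Z'_j)$ is an independent sample. This is the bound of Nolan & Pollard (1987) in decoupled form. It follows from decoupling, symmetrization and chaining for Rademacher chaos (de la Peña & Giné, 1999, Theorem 3.1.1 and Corollary 5.1.8).

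**Consequences of the assumptions.** By implicit differentiation along lines, $Q_\theta(u)$ and $J(\theta,u,z)$ have derivatives of orders $1,\dots,\beta+1$ bounded by $C$ for $u\in\mathcal W$. Hence $\nabla J(\theta^*)=0$ and $J(\theta)-J(\theta^*)\asymp\|\theta-\theta^*\|^2$.

The slope $\kappa_\theta(u)=\partial_u[G_\theta(Q_\theta(u))]$ is bounded and Lipschitz in $(\theta,u)$. It is at least $c$ when $|u-p|\le\rho$. Indeed, $H_\theta'\ge F_\theta'$, so $G_\theta'(Q_\theta(u))\ge L^{-1}\mathbb P\{|\xi|\le1/(2L^2)\}$.

Let $\Gamma(\theta,t)$ be continuously differentiable with $\|\nabla\Gamma(\theta,t)\|\le\gamma_\theta(t)$. The derivative of $\Gamma(\theta,S_\theta)$ in a unit direction $v$ is at most $\gamma_\theta(S_\theta)(1+|\langle\nabla S_\theta,v\rangle|)$ in absolute value. Integrate along a segment, and use Jensen's inequality, Assumption 3.2 and $H'_\theta\le L$. For $j=1,2$ this gives
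$$\mathbb E\sum_y\big|\Gamma(\theta,S_\theta(X,y))-\Gamma(\theta',S_{\theta'}(X,y))\big|^j\le C\|\theta-\theta'\|^j\sup_{\vartheta\in\Theta}\int\gamma_\vartheta^j .\tag{3}$$
Take $j=1$ and let $\Gamma$ be a sigmoid whose temperature tends to zero. By Fatou's lemma and $H'_\theta\le L$,
$$\mathbb E\sum_y\big|1\{S_\theta(X,y)\le t\}-1\{S_{\theta'}(X,y)\le t'\}\big|\le C(\|\theta-\theta'\|+|t-t'|).\tag{4}$$

Let $\delta$ be the supremum over $(\theta,t)$ of $|\hat F-F|$ and $|\hat H-H|$. Let $\omega(r)$ be the largest increment of $\hat F-F$ or $\hat H-H$ over $\|\theta-\theta'\|+|t-t'|\le r$. Both also control $\hat G-G$, which is a mixture of shifts of $\hat H-H$. By (T1) and (4), for $r\le1/2$,
$$\|\delta\|_q\le C_q\sqrt\varepsilon,\qquad\|\omega(r)\|_4\le C\big(\sqrt{\varepsilon r\log(1/r)}+\varepsilon\log(1/r)\big).\tag{5}$$

## B. Proofs for Section 4.1

We need five lemmas, which are proved after the theorem. They hold for all $\tau\le1$ and all ranks with $|k-ps|\le2\beta\sqrt s$.

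**Lemma B.1** (The batch is a kernel). We have $\mathbb P\{|U_s-p|>xh\}\le Ce^{-cx^2}$. There is a probability measure $\mu$ on $[p-\rho,p+\rho]$ with the same tail bound such that, for $U\sim\mu$, the laws of $\lceil nU\rceil/n$ and $U_s$ are within total variation $\varepsilon$. If $s\le n^{2/3}$, then $\mu$ has a density $w\in C^2(\mathbb R)$ with
$$|w^{(j)}(u)|\le Ch^{-j-1}e^{-c(u-p)^2/h^2},\qquad j=0,1,2 .$$

Put $J_\mu(\theta)=\mathbb E\ell_\theta+\int G_\theta(Q_\theta(u))\,\mu(du)$.

**Lemma B.2** (Linearization). We have
$$\hat J_s(\theta)=J_\mu(\theta)+(P_n-P)\ell_\theta+\int\big[(\hat G_\theta-G_\theta)-\kappa_\theta(u)(\hat F_\theta-F_\theta)\big](Q_\theta(u))\,\mu(du)+R(\theta),$$
where $\mathbb E\sup_\theta|R(\theta)|=o(r_s^2)$.

Define the uniformly bounded functions
$$\psi_\theta(x,y)=\int\Big[\sum_{y'}\mathbb P_\xi\{S_\theta(x,y')+\tau\xi\le Q_\theta(u)\}-\kappa_{\theta^*}(u)\,1\{S_\theta(x,y)\le Q_\theta(u)\}\Big]\mu(du).$$
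Let $N(\theta)=(P_n-P)(\psi_\theta-\psi_{\theta^*})$, and define $\mathcal E$ by
$$\hat J_s(\theta)-\hat J_s(\theta^*)=J_\mu(\theta)-J_\mu(\theta^*)+N(\theta)+\mathcal E(\theta).\tag{6}$$

**Lemma B.3** (Increments). Let $\|\theta-\theta'\|=xr_s$. Then $\mathbb E(\psi_\theta-\psi_{\theta'})^2\le C(x+x^2)r_s^4/\varepsilon$. If Assumption 3.4 holds and $\theta,\theta'\in B(r_s)$, then also $\operatorname{Var}(\psi_\theta-\psi_{\theta'})\ge cx^2r_s^4/\varepsilon$.

**Lemma B.4** (Local suprema). For all $x>0$,
$$\Big\|\sup_{B(xr_s)}|N|\Big\|_4\le\big(C(\sqrt x+x)+o(1)\big)r_s^2,\qquad\mathbb E\sup_{B(r_s)}|\mathcal E|=o(r_s^2).$$
For each $a>0$, the variable $\Xi_a=\sup_\theta\{|N(\theta)+\mathcal E(\theta)|-a\|\theta-\theta^*\|^2\}$ satisfies $\mathbb E\,\Xi_a\le C_ar_s^2$.

**Lemma B.5** (One-sided Sudakov bound). Let $M\ge4$, and let $f_1,\dots,f_M$ be centered, with $|f_j|\le1$ and $\mathbb E(f_j-f_l)^2\ge\sigma^2$ for $j\ne l$. Then $\mathbb E\max_jP_nf_j\ge c\min\{\sigma\sqrt{(\log M)/n},\,\sigma^2\}$.

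### B.1. Proof for Theorem 4.1

Let $b=\nabla J_\mu(\theta^*)$ and $\hat v=\hat\theta_s-\theta^*$. Lemma B.1 gives $b=b_s+O(\varepsilon)$. It therefore suffices to show $\mathbb E\|\hat v\|^2\asymp\|b\|^2+r_s^2$. Write
$$J_\mu(\theta^*+v)-J_\mu(\theta^*)=\langle b,v\rangle+D(v).$$
Since $\int|u-p|\,d\mu\le Ch$, we have $\|\nabla^2J_\mu-\nabla^2J\|\le C(h+\tau)$. So $|D(v)|\le C\|v\|^2$ for all $\tau\le1$. By Assumption 3.3, also $D(v)\ge\|v\|^2/(2L)$ when $\tau\le\tau_0$.

**Upper bound.** Put $\Xi=\Xi_{1/(4L)}$. By (6),
$$\frac1n\ge\hat J_s(\hat\theta_s)-\hat J_s(\theta^*)\ge\frac{\|\hat v\|^2}{4L}-\|b\|\|\hat v\|-\Xi .\tag{7}$$
Lemma B.4 gives $\mathbb E\|\hat v\|^2\le C(\|b\|^2+r_s^2)$.

**Lower bound by $r_s^2$.** Here $\tau\le1$ is arbitrary. We compare suprema at two radii, in the spirit of Chatterjee (2014). Fix a small $a\in(0,1/4)$ and a unit vector $v_0$ with $b=\|b\|v_0$. By a volume argument, the ball with center $-ar_sv_0/2$ and radius $ar_s/4$ contains $4^d$ points $v_j$ at mutual distances at least $ar_s/16$. They satisfy $\|v_j\|\le ar_s$ and $\langle b,v_j\rangle\le-\|b\|ar_s/4$.

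Let $\Lambda=\max_j(-N(\theta^*+v_j))$. Lemma B.4 gives $\|\Lambda\|_2\le Cr_s^2$. Lemmas B.3 and B.5 give
$$\mathbb E\Lambda\ge c\min\{ar_s^2,\ a^2r_s^4/\varepsilon\}=c\,ar_s^2,$$
once $C_0$ is large in terms of $a$.

On the event $A=\{\|\hat v\|\le a^3r_s\}$, we have $\langle b,\hat v\rangle\ge\langle b,v_j\rangle$ for all $j$. Thus $\hat J_s(\hat\theta_s)\le\hat J_s(\theta^*+v_j)+1/n$ and (6) imply, on $A$,
$$\Lambda\le\sup_{B(a^3r_s)}|N|+Ca^2r_s^2+2\sup_{B(r_s)}|\mathcal E|+1/n .$$
Take expectations, using Cauchy–Schwarz on $A^c$, and divide by $r_s^2$:
$$ca\le Ca^{3/2}+o(1)+C\,\mathbb P(A^c)^{1/2}.$$
Choose $a$ small and then $C_0$ large. It follows that $\|\hat v\|>a^3r_s$ with probability bounded below. This proves the last claim of the theorem and gives $\mathbb E\|\hat v\|^2\ge cr_s^2$.

**Lower bound by $\|b\|^2$.** Since $\|b\|\le C$, the point $\theta^*-\gamma b$ lies in $\Theta$ for a small constant $\gamma$, and (6) gives
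$$\hat J_s(\theta^*-\gamma b)-\hat J_s(\theta^*)\le-\gamma\|b\|^2/2+\Xi .$$
Combine this with the near-optimality of $\hat\theta_s$ and the second inequality in (7). We get $\gamma\|b\|^2/2\le\|b\|\|\hat v\|+2\Xi+1/n$. Hence $\|b\|^2\le C(\mathbb E\|\hat v\|^2+r_s^2)\le C\,\mathbb E\|\hat v\|^2$. ∎

### B.2. Proof for Proposition 4.2 and Corollary 4.3

Let $g(u)=\nabla_\theta J(\theta^*,u,0)$. Since $\mathbb E\xi=0$, Taylor's formula gives $b_s=\mathbb E[g(U_s)1\{U_s\in\mathcal W\}]+O(\tau^2)$. In the well-specified case $g=0$. In general $g(p)=0$, so
$$g(u)1\{u\in\mathcal W\}=(u-p)g'(p)+O((u-p)^2)\qquad(0\le u\le1).$$
Now $\mathbb EU_s=k(n+1)/(n(s+1))=p+O(1/s)$, and $\mathbb E(U_s-p)^2=O(1/s)$ by Lemma B.1. This proves the proposition. The corollary follows by substitution into Theorem 4.1. ∎

### B.3. Proof for Lemma B.1

The event $U_s>j/n$ says that the batch contains fewer than $k$ of the $j$ smallest elements. Hoeffding's inequality for sampling without replacement gives the tail bound. In particular, $\mathbb P\{|U_s-p|>\rho/4\}\le Ce^{-c\sqrt s}=o(\varepsilon)$. If $s>n^{2/3}$, let $\mu$ be the law of $U_s$ conditioned on $[p-\rho,p+\rho]$.

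Now let $s\le n^{2/3}$. With $(x)_i$ the falling factorial, define the polynomials
$$\phi_i(u)=\binom si\frac{(nu)_i\,(n-nu)_{s-i}}{(n)_s},\qquad W_0=\sum_{i<k}\phi_i .$$
Then $W_0(j/n)=\mathbb P\{U_s>j/n\}$, and $\sum_{i=0}^s\phi_i\equiv1$ by Vandermonde's identity.

For $u\in\mathcal W$, each of the $s$ linear factors in the numerator is at least $cn$. So $\phi_i>0$, and $\phi_{i+1}/\phi_i$ increases with $u$. Therefore $W_0$ decreases on $\mathcal W$, and the tail bounds for $W_0$ and $1-W_0$ extend from lattice points to all of $\mathcal W$.

Adding an imaginary part of size at most $h$ to $u$ multiplies the modulus of each factor by at most $1+Ch^2$. Since $sh^2=1$, we get $|\phi_i(z)|\le C\phi_i(\operatorname{Re}z)$ for such $z$. Hence
$$|W_0(z)|\le CW_0(\operatorname{Re}z),\qquad|1-W_0(z)|\le C(1-W_0(\operatorname{Re}z)).$$
Cauchy's estimate on discs of radius $h$ now gives $|W_0^{(j)}(u)|\le Ch^{-j}e^{-c(u-p)^2/h^2}$ for $1\le j\le3$ and $|u-p|\le\rho$.

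Take $w$ proportional to $-W_0'(u)\chi((u-p)/\rho)$, where $\chi$ is a smooth cutoff equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The integral of $-W_0'$ over $((j-1)/n,j/n]$ is $\mathbb P\{U_s=j/n\}$, which gives the total variation bound. ∎

### B.4. Proof for Lemma B.2

We suppress $\theta$; all bounds are uniform in it. Since $\hat Q(u)=\hat Q(\lceil nu\rceil/n)$, Lemma B.1 gives
$$\mathbb E_{\mathcal B}\hat G(\hat q_{\mathcal B})=\int\hat G(\hat Q(u))\,\mu(du)+O(\varepsilon).$$

**Case 1: $s>\varepsilon^{-3/5}$.** Here $r_s^2\ge\varepsilon^{7/10}$. Put $r=\varepsilon^{9/20}$. By (5) with $q=20$, $\mathbb P\{\delta>r\}\le C\varepsilon$. As $R$ is bounded, we may work on $\{\delta\le r\}$.

Let $u'=F(\hat Q(u))$. The inequalities $\hat F(\hat Q(u)-)\le u\le\hat F(\hat Q(u))$ give $|u'-u|\le\delta$. So $\hat Q(u)=Q(u')$ lies within $Lr$ of $Q(u)$. The same inequalities then give
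$$u'-u=-(\hat F-F)(Q(u))+O(\omega(2Lr)).$$
Moreover,
$$\hat G(\hat Q(u))=G(Q(u))+\kappa(u)(u'-u)+(\hat G-G)(Q(u))+O(\delta^2+\omega(2Lr)).$$
By (5), $\mathbb E\sup|R|\le C\varepsilon^{29/40}\log(1/\varepsilon)=o(r_s^2)$.

**Case 2: $s\le\varepsilon^{-3/5}$.** Here $r_s^2=\varepsilon\sqrt s$. Put $W(u)=\int_u^\infty w$ and $\Delta(t)=\hat F(t-)-F(t)$. We have $t\le\hat Q(u)$ exactly when $\hat F(t-)<u$. By Fubini's theorem and Taylor's formula,
$$\int\hat G(\hat Q(u))w(u)\,du=\int W(F+\Delta)\,d\hat G=\int W(F)\,d\hat G-\int w(F)\Delta\,dG-T_1-T_2+T_3,$$
where
$$T_1=\int w(F)\Delta\,d(\hat G-G),\qquad T_2=\frac12\int w'(F)\Delta^2\,d\hat G,$$
and $T_3$ is the third-order remainder. The two leading integrals equal $\int\hat G(Q(u))\,d\mu$ and $\int\kappa(u)(\hat F-F)(Q(u))\,d\mu$, as required. It remains to bound the three errors.

*The term $T_3$.* Its integrand is at most $Cs^{3/2}\delta^3$ in absolute value, and it vanishes unless $|F-p|\le\rho+\delta$. That set has $\hat G$-mass at most $C(\rho+\delta)$. Hence
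$$\mathbb E\sup|T_3|\le Cs^{5/4}\varepsilon^{3/2}\le C\varepsilon^{1/20}r_s^2 .$$

*The term $T_2$.* On the support of $w'(F)$, we have $|\Delta^2-\Delta(Q(p))^2|\le2\delta\,\omega(2L\rho)$. Also,
$$\int w'(F)\,dG=-\int w\kappa'\,du=O(1),\qquad\int|w'(F)|\,dG\le C\sqrt s .$$
By integration by parts, replacing $G$ with $\hat G$ changes either integral by at most $\delta\int|w''|\le Cs\delta$. Using $\omega\le2\delta$, we obtain
$$|T_2|\le C\big(\delta^2+s\delta^3+\sqrt s\,\delta\,\omega(2L\rho)\big).$$
The right side has expectation $o(\varepsilon\sqrt s)$, because $s\varepsilon=o(1)$ and $\|\omega(2L\rho)\|_2=o(\sqrt\varepsilon)$.

*The term $T_1$.* Write $w(F(t))=\int w'(u)1\{t\in A_u\}\,du$, with $A_u=(Q(u),Q(p+\rho)]$ and $|u-p|\le\rho$. Since $\int|w'|\le C\sqrt s$,
$$|T_1|\le C\sqrt s\,\sup_g\Big|n^{-2}\sum_{i,j}g^\circ(Z_i,Z_j)\Big|.$$
Here $g$ ranges over the kernels
$$g(z,z')=1\{S_\theta(z)<S_\theta(x',y)+\zeta\}\,\bar g(z'),\qquad\bar g(z')=1\{S_\theta(x',y)+\zeta\in A_u\},$$
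indexed by $\theta$, $y$, $u$ and $\zeta\in\mathbb R$. They form a class of VC dimension at most $Cd$.

We have $P\bar g\le C\rho$ and $P_n\bar g\le C\rho+2\delta$. Thus $\mathbb E\hat\sigma^2\le C\rho$ in (T3). As $\hat\sigma\log(e/\hat\sigma)\le2\sqrt{\hat\sigma}$, the terms with $i\ne j$ contribute at most $C\varepsilon\rho^{1/4}$ in expectation. The diagonal contributes at most $C\rho/n$, since $|g^\circ(z,z)|\le2\bar g(z)+2P\bar g$. Hence $\mathbb E\sup|T_1|\le C\rho^{1/4}r_s^2=o(r_s^2)$. ∎

### B.5. Proof for Lemma B.3

Let $r=\|\theta-\theta'\|=xr_s$.

**Upper bound.** Boundedness and (4) give $\mathbb E(\psi_\theta-\psi_{\theta'})^2\le Cr$. When $s>\varepsilon^{-2/3}$, this equals $Cxr_s^4/\varepsilon$.

When $s\le\varepsilon^{-2/3}$, the density $w$ exists. Then $\psi_\theta$ is an average of sums of $K+1$ terms of the form $\Psi(F_\theta(S_\theta+\zeta))$, with $|\Psi'|\le Cw$. By (3), the second moment is at most $Cr^2\int w^2\le Cr^2\sqrt s=Cx^2r_s^4/\varepsilon$.

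**Lower bound.** The sum over $y'$ in $\psi_\theta$ depends only on $x$. The remaining part of $\psi_\theta-\psi_{\theta'}$ has absolute value $\int_{I(x,y)}\kappa_{\theta^*}\,d\mu$. This is because $I(x,y)$ is the part of $\mathcal W$ between $F_\theta(S_\theta(x,y))$ and $F_{\theta'}(S_{\theta'}(x,y))$, and the difference of indicators has constant sign there.

Choose $\mathcal D=[p-Ch,p+Ch]$ with $\mu(\mathcal D)\ge1/2$, and put
$$M=\mu(I(X,Y)\cap\mathcal D)\,1\{I(X,Y')=\emptyset\}.$$
The conditional variance given $X$ is half the conditional mean squared difference between the values at $Y$ and $Y'$. Hence $\operatorname{Var}(\psi_\theta-\psi_{\theta'})\ge c\,\mathbb EM^2$.

Assumption 3.4 gives $\mathbb EM\ge r/(2L)$. If $M>0$, then either $p\in I(X,Y)$, or one of the uniform variables $F_\theta(S_\theta(Z))$ and $F_{\theta'}(S_{\theta'}(Z))$ lies in $\mathcal D$. By (4), $\mathbb P\{M>0\}\le C(h+r)$. Cauchy–Schwarz yields
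$$\mathbb EM^2\ge\frac{cr^2}{h+r}\ge\frac{cx^2r_s^2}{\max(h,r_s)}=\frac{cx^2r_s^4}{\varepsilon}.\qquad∎$$

### B.6. Proof for Lemma B.4

We may assume $r=xr_s\le L$. Take nets of $B(r)$ at radii $2^{1-2^j}r$ for $j=0,1,\dots$, starting with $\{\theta^*\}$. Their log-cardinalities are at most $C2^jd$. Stop at the first radius below $\varepsilon$, so that $2^j\le C\log(1/\varepsilon)$ throughout.

A link at level $j\ge1$ has length at most $x_jr_s$, where $x_j=2^{2-2^{j-1}}x$. By (T2) and Lemma B.3, the links contribute at most
$$C\sum_j\big[(\sqrt{x_j}+x_j)2^{j/2}r_s^2+2^j\varepsilon\big]\le C(\sqrt x+x)r_s^2+C\varepsilon\log(1/\varepsilon)$$
in $L^4$. The step from the last net to an arbitrary point costs at most $C\omega(C\varepsilon)$, whose $L^4$ norm is at most $C\varepsilon\log(1/\varepsilon)$. This proves the first claim.

By Lemma B.2, $\mathcal E(\theta)=N'(\theta)+R(\theta)-R(\theta^*)$, where
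$$N'(\theta)=(P_n-P)(\ell_\theta-\ell_{\theta^*})-\int(\kappa_\theta-\kappa_{\theta^*})(u)\,(\hat F_\theta-F_\theta)(Q_\theta(u))\,\mu(du).$$
Chain the first term without stopping, using (T2) with $\sigma=b=C\|\theta-\theta'\|$. The second term is at most $Cr\delta$ on $B(r)$. Therefore
$$\Big\|\sup_{B(r)}|N'|\Big\|_4\le Cr\sqrt\varepsilon .\tag{8}$$
Since $\sqrt\varepsilon=o(r_s)$, the second claim follows.

Finally, $M_j=\sup_{B(2^jr_s)}|N+N'|$ satisfies $\|M_j\|_4\le C2^jr_s^2$. Split $\Theta$ into dyadic shells and use $(z-y)_+\le z^4/y^3$:
$$\mathbb E\,\Xi_a\le2\,\mathbb E\sup|R|+\mathbb EM_0+\sum_{j\ge1}\frac{\mathbb EM_j^4}{(a4^{j-1}r_s^2)^3}\le C_ar_s^2.\qquad∎$$

### B.7. Proof for Lemma B.5

We use a soft maximum and its Gibbs weights, as Chu & Raginsky (2025) do for Gaussian processes. Let $\Sigma_{i,j}=\sum_{t\le i}f_j(Z_t)$ and $m=\mathbb E\max_j\Sigma_{n,j}$. By Jensen's inequality, $\mathbb E\max_j\Sigma_{i,j}\le m$ for all $i$. Put
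$$\gamma=\min\Big\{1,\frac{\log M}{4m}\Big\},\qquad\Phi_i=\log\Big(\frac1M\sum_je^{\gamma\Sigma_{i,j}}\Big),\qquad\pi_{i,j}\propto e^{\gamma\Sigma_{i,j}} .$$
The increment $\Phi_{i+1}-\Phi_i$ is the cumulant generating function, at $\gamma$, of $j\mapsto f_j(Z_{i+1})$ under $\pi_i$. Its second derivative on $[0,1]$ is at least $e^{-2}$ times the variance under $\pi_i$. Averaging over $Z_{i+1}$ removes the linear term and gives
$$\mathbb E(\Phi_{i+1}-\Phi_i)\ge c\gamma^2\,\mathbb E\sum_{j,l}\pi_{i,j}\pi_{i,l}\,P(f_j-f_l)^2\ge c\gamma^2\sigma^2\,\mathbb E(1-\max_j\pi_{i,j}).$$
In particular, $\mathbb E\Phi_i\ge0$.

The entropy of $\pi_i$ is at least $\log M+\Phi_i-\gamma\max_j\Sigma_{i,j}$, so its expectation is at least $\frac34\log M$. The entropy is also at most $\log2+(1-\max_j\pi_{i,j})\log M$. As $M\ge4$, we get $\mathbb E(1-\max_j\pi_{i,j})\ge1/4$. Thus $\gamma m\ge\mathbb E\Phi_n\ge c\gamma^2\sigma^2n$. Substituting the value of $\gamma$ proves the lemma. ∎

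## C. Proofs for Section 4.2

### C.1. Proof for Theorem 4.5

As $n/d\to\infty$, we have $s\to\infty$ and $s/n\to0$. By the hypergeometric central limit theorem, $\sqrt s(U_{s,i}-p)$ converges in law to $\mathcal N(i,p(1-p))$. Its moments converge by the tail bound of Lemma B.1. The limiting $j$-th moment is a monic polynomial of degree $j$ in $i$. So the rescaled system (2) has a nonzero Vandermonde determinant in the limit. For $n\ge Cd$, the weights therefore exist and $\sum_i|a_i|\le C$.

Let $\mu_i$ be the measure of Lemma B.1 for rank $k_i$, and put $J^{\rm ex}=\sum_ia_iJ_{\mu_i}$. Expand $\nabla_\theta J(\theta,u,z)$ to second order in $z$, and then to order $\beta$ in $u-p$. By (2), for every $\theta$,
$$\|\nabla J^{\rm ex}(\theta)-\nabla J(\theta)\|\le C(s^{-\beta/2}+\tau^2+\varepsilon)\le Cr_s .\tag{9}$$
Since $\sum_ia_i=1$, we also have $\|\nabla^2J^{\rm ex}-\nabla^2J\|\le C(h+\tau)$. Apply (6) and Lemma B.4 to each $\hat J_{s,i}$. The argument at (7) then gives expected excess at most $Cr_s^2\le C\varepsilon^{2\beta/(2\beta+1)}$. For $\beta=2$, the claim about (1) follows from Theorem 4.1 and Proposition 4.2.

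For calibration, condition on $\hat\theta$ and let $\hat q$ be the split conformal threshold. Then $F(\hat q)$ has a Beta law with mean in $[p,p+1/m]$ and variance $O(1/m)$. For all $t$,
$$H(t)=H(Q(p))+\kappa\,(F(t)-p)+O((F(t)-p)^2),$$
where $\kappa=\partial_u[H(Q(u))]$ at $u=p$. This follows from Taylor's formula when $F(t)\in\mathcal W$, and from boundedness otherwise. Taking expectations at $t=\hat q$ completes the proof. ∎

### C.2. Proof for Theorem 4.6

**Construction.** Let $y\in\{\pm1\}$ and $X=(T,V)\sim\mathcal N(0,\mathrm{Id}_{1+d})$. Let $\Theta$ be the unit ball and
$$S_\theta(x,y)=y\,(T-\langle\theta,V\rangle).$$
This is an increasing transform of one minus the probability predicted by a logistic classifier.

Put $\eta_0(T)=\operatorname{sigmoid}(-\gamma T)$ and $F^0(t)=2\,\mathbb E[\eta_0(T)1\{T\le t\}]$. Since $F^0(0)$ is strictly increasing in $\gamma$, we can choose $\gamma\in\{1,2\}$ so that the $p$-quantile $\bar t$ of $F^0$ is nonzero.

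Let $\lambda=c_1\varepsilon^{1/(2\beta+1)}$ for a small constant $c_1$, and let $\nu=\lambda^\beta$. For $\vartheta\in\{\pm\nu/\sqrt d\}^d$, write $a=\langle\vartheta,V\rangle\sim\mathcal N(0,\nu^2)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $t_0$ within $|\bar t|/8$ of $\bar t$, set
$$g(T)=\sqrt{1+T^2}-\sqrt{1+t_0^2},\qquad m(T,a)=T-a\,\chi\Big(\frac{g(T)}{\sqrt{\lambda^2+4a^2}}\Big).$$
Define $P_\vartheta$ by $\mathbb P\{Y=1\mid X\}=\eta_\vartheta(X):=\eta_0(m(T,a))$. Since $m(-T,-a)=-m(T,a)$,
$$F_\theta(t)=2\,\mathbb E[\eta_\vartheta\,1\{T\le t+\langle\theta,V\rangle\}],\qquad\sup_t|F_\theta(t)-F^0(t)|\le C(\nu+\|\theta\|).\tag{10}$$
The number $F_\vartheta(t_0)$ is continuous in $t_0$, and by rotational invariance it is the same for all $\vartheta$. By (10), for small $\nu$ we can fix $t_0$ so that it equals $p$.

**The optimal sets.** For $t=\pm t_0$, the numbers $m-t$ and $T-a-t$ have the same sign and agree within a factor of $3$. They are equal where $\chi=1$. Elsewhere $|T-t|\ge|g(T)|>2|a|$, so both lie between $\frac12(T-t)$ and $\frac32(T-t)$.

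Consequently $\mathcal C^*=\mathcal C_{\vartheta,p}$ consists of the labels with $\mathbb P(y\mid x)\ge\eta_*:=\eta_0(t_0)$. For any set predictor $\mathcal C$,
$$\begin{aligned}\mathbb E|\mathcal C|-\mathbb E|\mathcal C^*|-\frac{\mathbb P\{Y\in\mathcal C\}-p}{\eta_*}&=\sum_y\mathbb E\Big[\Big|1-\frac{\mathbb P(y\mid X)}{\eta_*}\Big|\,1\{y\in\mathcal C\triangle\mathcal C^*\}\Big]\\&\ge c\,\mathbb E\big[\min(1,|T-a-t_0|)\,1\{1\in\mathcal C\triangle\mathcal C^*\}\big].\end{aligned}\tag{11}$$

**Regularity.** We verify the assumptions with $\theta^*=\vartheta$. Each of them weakens as $L$ grows.

*Assumption 3.1.* For $1\le i\le\beta$, we have $|\partial_T^im|\le C(1+|a|/\nu)$. Let $\phi$ be the standard normal density. The $j$-th derivative of $F$ in a unit direction $(v,v_0)$ is
$$2\,\mathbb E_V\big[(v_0+\langle v,V\rangle)^j\,\partial_T^{j-1}(\eta_\vartheta\phi)\big|_{T=t+\langle\theta,V\rangle}\big].$$
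This is bounded for $j\le\beta+1$, because $a/\nu$ is standard normal. Replacing $\eta_\vartheta$ by $1$ handles $H$. If $F_\theta(t)\in\mathcal W$, then $t$ lies in a fixed compact set. There, $\eta_\vartheta\ge\eta_0(|T|+|a|)$ gives $\partial_tF_\theta\ge c$.

*Assumption 3.2.* Both classes consist of halfspaces in dimension $O(d)$. Also $\nabla S_\theta=-yV$, and given $V$ the score of each label has density at most $1$.

*Assumption 3.3.* Apply (11) to $\mathcal C_{\theta,p}$, whose coverage is $p$. It disagrees with $\mathcal C^*$ on label $1$ when $T-a-t_0$ lies between $0$ and $D=Q_\theta(p)-t_0+\langle\theta-\vartheta,V\rangle$. A normal variable exceeds its standard deviation in absolute value with probability at least $0.31$, whatever its mean. So with probability at least $1/4$, we have $|a|\le1$ and $|D|\ge\|\theta-\vartheta\|$. Integrating over $T$ gives $J(\theta)-J(\vartheta)\ge c\|\theta-\vartheta\|^2$.

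*Assumption 3.4.* Let $L$ be large and $\nu$ small. By (10), all quantiles of $F_\theta$ and $F_{\theta'}$ at levels in $\mathcal W$ are within $|\bar t|/4$ of $\bar t$. With probability at least $1/4$ over $V$, the following hold together:

- $|a|\le1$ and $|\langle\theta,V\rangle|,|\langle\theta',V\rangle|\le|\bar t|/4$;
- the points $Q_\theta(u)+\langle\theta,V\rangle$ and $Q_{\theta'}(u)+\langle\theta',V\rangle$ are at least $\|\theta-\theta'\|$ apart.

Then $T$ falls between these points with probability at least $c\|\theta-\theta'\|$, and in that case $u\in I(X,1)$. Moreover $I(X,-1)=\emptyset$, because $T$ is within $|\bar t|/2$ of $\bar t$, while a disagreement on label $-1$ requires $T$ within $|\bar t|/2$ of $-\bar t$. Finally, $(Y,Y')=(1,-1)$ has conditional probability at least $c$.

**Information bound.** The derivative $\partial_am$ is bounded, and it vanishes unless $|g(T)|\le2\sqrt{\lambda^2+4a^2}$. Since $t_0$ is bounded away from zero, $\mathbb P\{|g(T)|\le x\}\le Cx$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. So for $\vartheta,\vartheta'$ differing in one coordinate,
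$$n\,\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le Cn\,\mathbb E\big[(a-a')^2(\lambda+|a|+|a'|)\big]\le Cn\nu^2\lambda/d=Cc_1^{2\beta+1}\le\tfrac12 .$$
By Pinsker's inequality, any guess of the sign of a given coordinate errs with probability at least $1/4$ under a uniformly random $\vartheta$. Summing over coordinates, as in Assouad's lemma, every estimator satisfies
$$\max_\vartheta\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\nu^2/4.\tag{12}$$
Together with Assumption 3.3, this proves the claim for estimators $\hat\theta$.

**Arbitrary set predictors.** Given $\hat{\mathcal C}$, define
$$\hat a(V)=\operatorname{Leb}\{T\in[t_0-1,t_0+1]:1\in\hat{\mathcal C}(T,V)\}-1,\qquad\hat\vartheta=\mathbb E_V[V\hat a(V)].$$
For $\mathcal C^*$, the first formula returns $\bar a$, the value of $a$ clipped to $[-1,1]$. So the two predictors disagree on label $1$ over a subset of this interval of measure at least $|\hat a-\bar a|$. The integral of $\min(1,|T-a-t_0|)$ over such a set is at least $(\hat a-\bar a)^2/4$.

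Average (11) over the sample and use the coverage of $\hat{\mathcal C}$. This gives
$$\mathbb E|\hat{\mathcal C}(X)|-J(\vartheta)\ge c\,\mathbb E(\hat a-\bar a)^2 .$$
By Bessel's inequality and $|a-\bar a|\le a^2$,
$$\|\hat\vartheta-\vartheta\|^2\le\mathbb E_V(\hat a-a)^2\le2\,\mathbb E_V(\hat a-\bar a)^2+6\nu^4 .$$
With (12), the excess is at least $c\nu^2\asymp\varepsilon^{2\beta/(2\beta+1)}$ for some $\vartheta$. ∎

## D. Proof for Theorem 4.7

Here constants may depend on the fixed problem. For large $n$, all perturbed points lie in $\Theta$. By the moment condition, all batch losses are Lipschitz in $\theta$ with a common constant $\Gamma$ satisfying $\Gamma^2=O_P(n/\tau^2)=O_P(n^{3/2})$. So $g_t$ exists almost surely, and its conditional mean is $\nabla\bar J(\theta_t)$, where $\bar J(\theta)=\mathbb E_\zeta\hat J^{\rm ex}(\theta+r_s\zeta)$.

Let $f=\hat J^{\rm ex}-J^{\rm ex}$. Let $\Omega_j$ be the supremum of $|f(\theta')-f(\theta)|$ over $\theta\in B(2^jr_s)$ and $\theta'\in\Theta$ with $\|\theta'-\theta\|\le r_s$. The divergence theorem and (9) give
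$$\|\nabla\bar J(\theta)-\nabla J(\theta)\|\le Cr_s+d\,\Omega_j/r_s\qquad\text{for }\theta\in\Theta_0\cap B(2^jr_s).$$
Run the chaining of Lemma B.4 simultaneously from all points of an $r_s$-net of $B(2^jr_s)$. This multiplies each log-cardinality by at most $C(j+1)$. Together with (8) and Lemma B.2, it gives
$$\mathbb E\,\Omega_j\le C(j+1)r_s^2+C2^jr_s\sqrt\varepsilon .$$
Since $\sqrt\varepsilon/r_s=s^{-1/4}$, Markov's inequality yields
$$\mathbb P\{d\,\Omega_j/r_s>2^jr_s/(8L)\}\le C\big((j+1)2^{-j}+s^{-1/4}\big).$$
Sum over $j_0\le j\le C\log n$, with $j_0$ a large constant. For each $\eta>0$ and all large $n$, with probability at least $1-\eta$ we obtain, throughout $\Theta_0$,
$$\|\nabla\bar J(\theta)-\nabla J(\theta)\|\le\frac{\|\theta-\theta^*\|}{4L}+C_\eta r_s,\qquad\text{so}\qquad\langle\nabla\bar J(\theta),\theta-\theta^*\rangle\ge\frac{\|\theta-\theta^*\|^2}{2L}-C_\eta r_s^2 .$$
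Condition on such a sample and put $e_t=\mathbb E\|\theta_t-\theta^*\|^2$. Since projection is non-expansive,
$$e_{t+1}\le(1-2/t)\,e_t+C_\eta r_s^2/t+C\Gamma^2/t^2 .$$
Multiply by $t(t-1)$ and sum over $2\le t\le n^3$. This gives $e_{n^3+1}\le C_\eta r_s^2+C\Gamma^2/n^3$. The theorem follows from $J(\theta)-J(\theta^*)\le C\|\theta-\theta^*\|^2$ and Markov's inequality. ∎
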